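# OPTIMAL DISTRIBUTION-FREE ERROR ESTIMATION FROM TWO RESUBSTITUTION ESTIMATES

Claude

*Autonomous unpublished manuscript*

When a classifier is chosen from a class of Vapnik–Chervonenkis dimension $d$ by minimizing the number of errors on $n$ observations, the resubstitution estimate can miss its probability of error by order $\sqrt{d/n}$. We show that a linear combination of two resubstitution estimates reduces this to $d^{1/6}/\sqrt n$. The bound holds for every distribution, on average over $N<n\le 2N$, once $N\ge d^3\log^4(ed)$, and no estimate can improve its order for all classes. Without the averaging, or without the minimization, the order $\sqrt{d/n}$ cannot be improved. A one-sided exponential inequality holds at every sample size.

## 1. Introduction

Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\dots$ be independent pairs with a common unknown distribution. The observation $X$ lies in $\mathbb R^p$ and its state $\theta$ lies in $\{1,\dots,M\}$. For a classifier $g$, that is, a Borel map from observations to states, put

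$$L(g)=P\{g(X)\ne\theta\},\qquad \hat L_n(g)=n^{-1}\sum_{i=1}^n I_{\{g(X_i)\ne\theta_i\}} .$$

Fix a class $\mathcal G$ of classifiers. For each $n$, a *rule* uses the first $n$ pairs to select some $g_n\in\mathcal G$. Its conditional probability of error is $L_n=L(g_n)$, and its resubstitution estimate is $\hat L_n=\hat L_n(g_n)$. The rule is *minimizing* if $g_n$ always minimizes $\hat L_n(g)$ over $\mathcal G$. Ties may be broken in any way.

Throughout, the integer $d\ge1$ bounds the Vapnik–Chervonenkis dimension of the sets $A_g=\{(x,y):g(x)\ne y\}$, $g\in\mathcal G$. Suprema over $\mathcal G$ are assumed measurable. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

Devroye and Wagner [1], building on Vapnik and Chervonenkis [2], gave distribution-free bounds on $|L_n-\hat L_n|$ for linear, reduced nearest-neighbor and histogram rules. They observed that such bounds justify choosing the classifier with the smallest resubstitution estimate. The sharp form of the underlying inequality, obtained by Dudley's chaining method (see [3, Chapters 3 and 4]), is

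$$E\sup_{g\in\mathcal G}|\hat L_n(g)-L(g)|\le C\sqrt{d/n}. \tag{1}$$

For resubstitution this order is attained. Take two states, let $X$ be uniform on $d$ shattered points, and let $\theta$ be an independent fair coin. A minimizing rule then has $L_n=1/2$ and $E\hat L_n\le 1/2-c\sqrt{d/n}$ for all $n\ge d$.

The statistician would like to know whether some other estimate determines $L_n$ more accurately. Setting data aside for testing does not by itself settle this, because the test measures the error of a different classifier. We study the estimate

$$\tilde L_n=\frac{\sqrt n\,\hat L_n-\sqrt m\,\hat L_m}{\sqrt n-\sqrt m},\qquad m=n-s, \tag{2}$$

which uses only the minimal numbers of errors on the first $m$ and the first $n$ pairs. For minimizing rules we show that

(i) at every $n$, the estimate $\tilde L_n$ lies between $L_n$ and $L_m$, up to an error whose leading term is free of $d$;

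(ii) on average over sample sizes large relative to $d$, it estimates $L_n$ to order $d^{1/6}/\sqrt n$, which is the minimax order; and

(iii) at a sample size prescribed in advance, the minimax order is $\sqrt{d/n}$.

We know of no earlier distribution-free bound of smaller order than $\sqrt{d/n}$ for minimizing rules over general classes. Kearns and Ron [4] proved that the deleted estimate is not much worse than resubstitution. The bounds of Blum, Kalai and Langford [5] are free of $d$, but concern classifiers trained on part of the data. Caponnetto and Rakhlin [6] proved asymptotic stability of minimizers when $o(\sqrt n)$ observations are added. Lower bounds are known for cross-validation in particular [7], and for arbitrary estimates when the sample is too small for learning [8, 9].

Several ingredients are borrowed. Formula (2) is a generalized jackknife [10]. Finite differences of optimal values have been used to correct in-sample bias under Gaussian or nearly Gaussian noise [11, 12]. Chatterjee [13] deduced the concentration of a least squares error from that of related optimal values. We use the smoothed minimum familiar from Gaussian approximation [14], and a discrete form of the forward and backward martingale decomposition of Lyons and Zheng [15]. The lower bounds use two-component mixtures like those of sparse detection [16].

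## 2. Main Results

For $n\ge d$ and an integer $1\le s\le n/2$, put $m=n-s$ and

$$H_n=d\log(en/d),\qquad r=\frac{H_n}{s}+\Big(\frac{H_n}{s}\Big)^{1/2}\Big(\frac dn\Big)^{1/4}.$$

All proofs are given in the Appendix.

**Theorem 1.** For every minimizing rule, every distribution and every $\epsilon>0$,

$$P\big\{L_n-\epsilon-Cr\le\tilde L_n\le L_m+\epsilon+Cr\big\}\ge 1-Ce^{-cs\epsilon^2}.$$

The exponential term is the one that a test of a single classifier on $s$ fresh observations would give. The size of the class enters only through $r$. For $s=\lfloor n/2\rfloor$, we obtain with probability at least $1-\alpha$

$$L_n\le\tilde L_n+C\sqrt{\log(2/\alpha)/n}+C(H_n/n)^{3/4}.$$

The same inequality holds with $L_m$ in place of $\tilde L_n$. Thus a statistician who trains on half of the data and tests on the rest may retrain on all of it and, up to these terms, keep the guarantee obtained from the test.

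Theorem 1 also says that $L_n$ is nearly decreasing in $n$. Since its total decrease between $N$ and $2N$ is limited by (1), large drops must be rare. This leads to a two-sided bound.

**Theorem 2.** For every minimizing rule and every distribution,

$$E|\tilde L_n-L_n|\le C(s^{-1/2}+r)+EL_m-EL_n. \tag{3}$$

If $N\ge d$ and $s=\big\lceil \tfrac N2\max\{d^{-1/3},(H_N/N)^{1/6}\}\big\rceil$, then

$$\frac1N\sum_{n=N+1}^{2N}E|\tilde L_n-L_n|\le C\,\frac{d^{1/6}}{\sqrt N}+C\Big(\frac{H_N}{N}\Big)^{2/3}. \tag{4}$$

Both bounds remain true if $\tilde L_n$ is replaced by the holdout estimate with $s$ test pairs, or by an average of such estimates over any fixed collection of test sets.

The right side of (4) is $o(\sqrt{d/N})$ whenever $d$ and $N/d$ both tend to infinity. For $N\ge d^3\log^4(ed)$ it is at most $Cd^{1/6}/\sqrt N$, so the dimension in (1) is replaced by its cube root. In this range, cross-validation with about $d^{1/3}$ folds attains the same order.

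With two states, Theorem 2 applies to the best linear rule on $q$ given features, with $d=q+1$. It also applies to the best nearest-neighbor rule with $k$ freely placed prototypes, with $d=O(kp\log 2k)$ by [17]. No margin condition or uniqueness of the best classifier is needed. Prototypes restricted to the data points are not covered, since that class changes with $n$.

In the next two theorems an *estimate* $L_n^*$ is any function of the first $n$ pairs. It may be designed with full knowledge of the class and the rule. The number $d_0$ is an absolute constant. Recall that a class with at most $2^d$ members has dimension at most $d$.

**Theorem 3.** Let $N\ge d\ge d_0$. For some $p$ there is a class of at most $2^d$ two-state classifiers with the following property. For every minimizing rule and every sequence of estimates $L_n^*$, there is a distribution for which

$$\frac1N\sum_{n=N+1}^{2N}P\Big\{|L_n^*-L_n|\ge c\,\frac{d^{1/6}}{\sqrt N}\Big\}\ge c.$$

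Theorems 2 and 3 determine the minimax order for $N\ge d^3\log^4(ed)$. They leave a gap for smaller $N$, and particular classes may admit better bounds than the worst class of their dimension.

Finally, neither the averaging nor the minimization can be removed from (4).

**Theorem 4.** Let $d\ge d_0$.

(a) For every $n\ge d$ there is a class of at most $2^d$ two-state classifiers such that, for every minimizing rule and every estimate, some distribution has

$$P\big\{|L_n^*-L_n|\ge c\sqrt{d/n}\big\}\ge c.$$

(b) For every $N\ge d$ there are such a class and a rule, not a minimizing one, such that, for every sequence of estimates, some distribution has

$$\frac1N\sum_{n=N+1}^{2N}P\big\{|L_n^*-L_n|\ge c\sqrt{d/N}\big\}\ge c.$$

By (1), resubstitution has the minimax order in both settings. The rule in (a) merely selects the best of many binary features. Even for this rule, no form of cross-validation, bootstrap or bias correction improves the worst-case order at a prescribed sample size.

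## 3. Appendix

Write $Y_t(g)=\sqrt t\,(\hat L_t(g)-L(g))$. The main step is to show that the minimum of this process, with any fixed offset, moves slowly with $t$.

**Lemma 1.** Let $b$ be a bounded nonrandom function on $\mathcal G$, and let $W_t=\inf_g\{Y_t(g)+b(g)\}$. With $n,s,m,r$ as in Section 2 and $1\le x\le\sqrt s$,

$$P\big\{\sqrt n\,|W_n-W_m|>C(sr+x\sqrt s)\big\}\le 6e^{-x^2}.$$

### Proof of Lemma 1.

*Reduction to a finite class.* Haussler's theorem [18] states that, for any probability measure and $0<\eta\le1$, a family of sets of dimension at most $d$ has a subfamily of size at most $e(d+1)(2e/\eta)^d$ that approximates every member to within $\eta$ in the measure of the symmetric difference. Take $\eta=d/n$. We obtain a nonrandom $\mathcal G'\subset\mathcal G$ with $\log|\mathcal G'|\le CH_n$, and a map $\pi:\mathcal G\to\mathcal G'$ fixing $\mathcal G'$, such that each set $A_g\triangle A_{\pi g}$ has probability at most $d/n$.

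Let $\Gamma$ be the largest number of the $n$ pairs that lie in one of these sets. We claim that

$$P\{\Gamma\ge y\}\le 2(2en/d)^{2d}\,4^d\,(3/4)^y. \tag{5}$$

Given a set containing at least $y$ pairs, an independent second sample of size $n$ puts at most $2d$ pairs in it with probability at least $1/2$, by Markov's inequality. By Sauer's lemma, the sets have at most $(2en/d)^{2d}$ traces on the two samples together. Exchange the $i$th members of the two samples with probability $1/2$, independently for each $i$. If a trace involves at least $y$ indices $i$, its count $\nu$ in the second sample satisfies $E2^{-\nu}\le(3/4)^y$. Hence $P\{\nu\le2d\}\le4^d(3/4)^y$, and a union bound gives (5).

It follows that $\Gamma\le C(H_n+x^2)$ with probability at least $1-e^{-x^2}$. For $g'\in\mathcal G'$ put $b'(g')=\inf\{b(g):\pi g=g'\}$, and let $W'_t=\min_{\mathcal G'}(Y_t+b')$. For $m\le t\le n$,

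$$|W_t-W_t'|\le\sup_g|Y_t(g)-Y_t(\pi g)|\le(\Gamma+d)/\sqrt m. \tag{6}$$

*Smoothing.* Let $0<\beta\le1$ and $\lambda=\beta\sqrt m$, and define

$$F_t=-\lambda^{-1}\log\sum_{g\in\mathcal G'}e^{-\lambda(Y_t(g)+b'(g))}.$$

Then

$$0\le W'_t-F_t\le CH_n/\lambda. \tag{7}$$

Let $\langle\cdot\rangle_t$ denote the average over $\mathcal G'$ with weights proportional to the terms of this sum. Put

$$\Delta_t=Y_{t+1}-Y_t,\qquad \kappa_t=1-\sqrt{t/(t+1)}\le 1/(2t).$$

We have

$$\Delta_t(g)=-\kappa_tY_t(g)+\frac{I_{\{g(X_{t+1})\ne\theta_{t+1}\}}-L(g)}{\sqrt{t+1}}. \tag{8}$$

Since $|Y_t|\le\sqrt t$, this gives $|\Delta_t|\le 3/(2\sqrt m)$ for $t\ge m$.

For $0\le u\le1$, let $f(u)$ be the mean of $\Delta_t$ under weights proportional to $e^{-\lambda(Y_t+u\Delta_t+b')}$. Then $F_{t+1}-F_t=\int_0^1f(u)\,du$. The derivative $f'$ is $-\lambda$ times the variance of $\Delta_t$ under these weights, and $f''$ is $\lambda^2$ times its third central moment. The range of $\Delta_t$ is at most $3/\sqrt m$, so $|f''|\le-3\beta f'$. The trapezoid rule therefore gives

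$$\Big|F_{t+1}-F_t-\frac{f(0)+f(1)}2\Big|\le\frac18\int_0^1|f''|\le\frac\beta2\,\big(f(0)-f(1)\big).$$

Summing over $m\le t<n$, we get

$$|F_n-F_m|\le\tfrac12|A+B|+\tfrac\beta2(A-B), \tag{9}$$

where $A=\sum_t\langle\Delta_t\rangle_t$ and $B=\sum_t\langle\Delta_t\rangle_{t+1}$.

*Two martingales.* Put $y_t=\langle Y_t\rangle_t$. By (8), the conditional mean of $\langle\Delta_t\rangle_t$ given the first $t$ pairs is $-\kappa_ty_t$.

Next, let $\mathcal S_t$ be the $\sigma$-field generated by the first $t$ pairs without their order, together with all later pairs in order. These $\sigma$-fields decrease with $t$. The variable $\langle\Delta_t\rangle_{t+1}$ is $\mathcal S_t$-measurable, and its weights are $\mathcal S_{t+1}$-measurable. Exchangeability gives $E\{\hat L_t(g)\mid\mathcal S_{t+1}\}=\hat L_{t+1}(g)$, and hence

$$E\{\langle\Delta_t\rangle_{t+1}\mid\mathcal S_{t+1}\}=\kappa_ty_{t+1}.$$

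Consequently

$$A=A'-\sum_t\kappa_ty_t,\qquad B=B'+\sum_t\kappa_ty_{t+1},$$

where $A'$ and $B'$ are sums of $s$ martingale differences, in forward and in reversed time respectively. Each difference is bounded by $3/\sqrt m$. By the Azuma–Hoeffding inequality, $|A'|+|B'|\le Cx\sqrt{s/n}$ with probability at least $1-4e^{-x^2}$.

The two drifts nearly cancel in $A+B$. Since $\kappa_t$ decreases and $|y_t|\le\sqrt n$, summation by parts gives

$$\Big|\sum_t\kappa_t(y_{t+1}-y_t)\Big|\le2\kappa_m\sqrt n\le 2/\sqrt n.$$

In $A-B$ the drifts contribute at most $(s+1)U/m$, where

$$U=\frac1{s+1}\sum_{t=m}^n\max_{\mathcal G'}|Y_t|.$$

By (1), $EU\le C\sqrt d$. Changing one pair changes $U$ by at most $1/\sqrt m$. The bounded differences inequality then shows that $U\le C\sqrt d+x$ with probability at least $1-e^{-x^2}$.

Combine these bounds with (6), (7) and (9), using $1\le x^2\le x\sqrt s$ and $s/\sqrt n\le\sqrt s$. With probability at least $1-6e^{-x^2}$,

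$$\sqrt n\,|W_n-W_m|\le C\big(H_n/\beta+\beta s\sqrt{d/n}+x\sqrt s\big).$$

For $\beta=\min\{1,(H_n/s)^{1/2}(n/d)^{1/4}\}$, each of the first two terms is at most $sr$. Q.E.D.

### Proof of Theorem 1.

Let $\Psi_t(u)=\inf_g\{Y_t(g)+uL(g)\}$ and $h=\sqrt n-\sqrt m\ge s/(2\sqrt n)$. Because the rule is minimizing, $\Psi_t(\sqrt t)=\sqrt t\,\hat L_t$. Evaluating the infima at $g_n$ and at $g_m$ gives

$$\Psi_n(\sqrt m)\le\sqrt n\,\hat L_n-hL_n,\qquad \Psi_m(\sqrt n)\le\sqrt m\,\hat L_m+hL_m.$$

By (2), these inequalities are equivalent to

$$h(L_n-\tilde L_n)\le\Psi_m(\sqrt m)-\Psi_n(\sqrt m),$$

$$h(\tilde L_n-L_m)\le\Psi_n(\sqrt n)-\Psi_m(\sqrt n).$$

Apply Lemma 1 with $b=\sqrt m\,L$ and with $b=\sqrt n\,L$. There is an absolute constant $C_1\ge2$ such that, for $1\le x\le\sqrt s$, with probability at least $1-12e^{-x^2}$,

$$\max\{L_n-\tilde L_n,\ \tilde L_n-L_m\}\le C_1(r+x/\sqrt s). \tag{10}$$

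This holds for all choices of the two minimizers simultaneously.

Now take $x=\epsilon\sqrt s/C_1$. If $x<1$, the probability bound is vacuous. If $x>\sqrt s$, then $\epsilon>2$. In that case the conclusion always holds, because $m\hat L_m\le n\hat L_n\le m\hat L_m+s$ implies $-1\le\tilde L_n\le2$. Q.E.D.

### Proof of Theorem 2.

Integrating Theorem 1 shows that $E(L_n-\tilde L_n)_+$ and $E(\tilde L_n-L_m)_+$ are at most $C(s^{-1/2}+r)$. Inequality (3) follows from

$$|\tilde L_n-L_n|=2(L_n-\tilde L_n)_++(\tilde L_n-L_m)+(L_m-L_n).$$

In the same way, $E|L_m-L_n|=2E(L_n-L_m)_++EL_m-EL_n$ is bounded by the right side of (3). Since (10) covers all minimizers, this is true whichever fixed set of $s$ pairs is omitted. The holdout estimate differs from the error probability of the classifier it tests by at most $1/(2\sqrt s)$ in mean. This proves (3) for holdout estimates and, by convexity, for their averages.

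For (4), note that $H_N\le N$, so that $s\le n/2$ for all $n>N$. Also $H_n\le2H_N$ for $N<n\le2N$. By (1),

$$0\le EL_t-\inf_{\mathcal G}L\le C\sqrt{d/t}.$$

Therefore

$$\sum_{n=N+1}^{2N}(EL_{n-s}-EL_n)=\sum_{t=N-s+1}^{N}EL_t-\sum_{t=2N-s+1}^{2N}EL_t\le Cs\sqrt{d/N}.$$

The left side of (4) is thus at most a constant times

$$\frac1{\sqrt s}+\frac{H_N}s+\Big(\frac{H_N}s\Big)^{1/2}\Big(\frac dN\Big)^{1/4}+\frac sN\sqrt{\frac dN}.$$

With the stated $s$, the first term is at most $Cd^{1/6}/\sqrt N$. Since $d\le H_N$, the next two are at most $C(H_N/N)^{2/3}$, and the last is at most the sum of these two bounds. Q.E.D.

### A construction for the lower bounds.

Call the two states $\pm1$, and let $\theta$ be fair. A *feature with parameter $a$* is a coordinate of $X$ equal to $\theta\sigma$, where

$$P\{\sigma=\pm1\}=e^{\pm a}/(2\cosh a).$$

The signs $\sigma$ of different features are independent of each other and of $\theta$. Used as a classifier, such a feature has error probability $(1-\tanh a)/2$.

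The *score* of a feature on $t$ pairs is the sum of its $t$ signs, that is, the number of correct decisions minus the number of errors. If $p_t$ is the probability function of a sum of $t$ fair signs, the score has probability function $p_t(y)e^{ay}/\cosh^ta$. We use the standard bounds $p_t(y)\le t^{-1/2}$ and, for $|y|\le\sqrt t$ with the parity of $t$, $p_t(y)\ge ct^{-1/2}$.

Let $0<\gamma\le1/2$ and $\gamma^2\tau\ge2$, and put $Z=\cosh^\tau\gamma+\cosh^\tau2\gamma$. A *mixed pool tuned to $\tau$* consists of $R=\lceil\gamma\sqrt\tau\,Z\rceil$ features. Their parameters are drawn independently before the data. Each equals $-\gamma$ with probability $Z^{-1}\cosh^\tau\gamma$, and $-2\gamma$ otherwise. Note that

$$\log R\le C\gamma^2\tau,\qquad \tanh2\gamma-\tanh\gamma\ge\gamma/3. \tag{11}$$

Probabilities below include the draw of the parameters. A lower bound on such a probability, or on its average over $n$, holds for at least one value of the parameters, and hence for one distribution.

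**Lemma 2.** Let $T$ be the largest score in the pool on $t\ge\tau/4$ pairs.

(a) For $y\ge0$, $P\{T\ge y\}\le C\exp(-\gamma y+2\gamma^2|t-\tau|)$.

(b) Suppose $\gamma^2|t-\tau|\le1$. There is an event of probability at least $c$, determined by the scores in the pool, on which $T\ge0$ and every feature with score $T$ has each of the two parameters with conditional probability at least $c$ given the data.

### Proof of Lemma 2.

The scores are independent, with probability function

$$Z^{-1}p_t(y)\,[v_1(y)+v_2(y)],\qquad v_i(y)=e^{-i\gamma y}\cosh^{\tau-t}(i\gamma).$$

Given the data, the odds of $-\gamma$ against $-2\gamma$ for a feature with score $y$ are $v_1(y)/v_2(y)$.

For $y\ge0$ we have $v_i(y)\le\exp(-\gamma y+2\gamma^2|t-\tau|)$. Summing the geometric series and multiplying by $R\le2\gamma\sqrt\tau Z$ proves (a).

In (b), we have $\gamma^{-2}\le t\le2\tau$. The interval $[0,1/\gamma]$ contains at least $1/(4\gamma)$ possible scores, each of probability at least $c/(Z\sqrt\tau)$. Thus each score is nonnegative with probability at least $c/R$, and $P\{T\ge0\}\ge c$. By (a), the event $0\le T\le C_2/\gamma$ has probability at least $c$ for a large absolute constant $C_2$. On that event, $e^{-2}\le v_1(T)/v_2(T)\le e^{C_2+2}$. Q.E.D.

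### Proof of Theorem 3.

A mixed pool hides the error probability of its best feature for about $\gamma^{-2}$ sample sizes. We pair each of many mixed pools with a second pool, whose purpose is to make a minimizing rule choose that pair at the right sample sizes.

*The class.* Fix $\delta=2^{-11}$. We choose, in this order, a large absolute constant $K\ge\delta^{-2}$, a small $c_1\le1$, and a large $d_0$. Put

$$J=\lfloor c_1d^{1/3}\rfloor,\qquad w=\frac N{2J},\qquad \gamma=w^{-1/2},$$

$$z=\frac{KJ^2}{\gamma},\qquad Q=\frac{z^2}N=\frac{K^2J^3}2 .$$

For small $c_1$ we have $z\le N/64$. Since $N\ge J^3$, a large $d_0$ ensures that $J\ge2$, $\gamma\le1/2$ and $\sqrt N\le\delta w$. For $1\le j\le J$, define $\tau_j$ and $a_j$ by

$$\tau_j=N/2+(j-\tfrac12)w,\qquad \tanh a_j=z/\tau_j .$$

Then $z/N\le a_j\le4z/N$.

Group $j$ consists of a mixed pool tuned to $\tau_j$ and a *timing pool* of $\lceil e^{2a_jz}\rceil$ features with parameter $-a_j$. The observation also contains an independent fair bit. If the bit is $0$, only the timing features are recorded. If it is $1$, only the mixed features are recorded. Unrecorded coordinates are set to zero.

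A member of $\mathcal G$ names a group and one feature from each of its two pools, and decides according to whichever of these is recorded. By (11), $\log|\mathcal G|\le CK^2J^3$. Hence $|\mathcal G|\le2^d$ for small $c_1$.

*The timing pools.* Let $S_j$ be the largest score in timing pool $j$ on $t$ pairs, where $N/4\le t\le2N$. Put $\rho=|t-\tau_j|/N$. We claim that

$$P\{S_j\ge z-z\rho^2/256\}\le2e^{-Q\rho^2/32}, \tag{12}$$

$$P\{S_j\ge z-130K\delta^2/\gamma\}\ge1/2\qquad\text{if }\rho\le\delta/J. \tag{13}$$

Write $a=a_j$ and $\mu=\tanh a$, so that $z\rho\le|z-t\mu|\le2z\rho$. Let $D(v,\mu)$ be the Kullback–Leibler divergence between signs with means $v$ and $\mu$. Then

$$D(v,-\mu)=2av+D(v,\mu),\qquad \tfrac12(v-\mu)^2\le D(v,\mu)\le2(v-\mu)^2 .$$

The two inequalities are Pinsker's inequality and the chi-square bound, the latter using $\mu\le1/32$.

For (12), take $u=z\rho^2/256\le z\rho/2$. Chernoff's bound and a union bound give

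$$P\{S_j\ge z-u\}\le2\exp\Big(2au-\frac{(z-u-t\mu)^2}{2t}\Big)\le2\exp\Big(\frac{Q\rho^2}{32}-\frac{Q\rho^2}{16}\Big).$$

For (13), take $u=65z(\delta/J)^2=65K\delta^2/\gamma$, so that $2\le u\le z\delta/J$. The interval $[z-2u,z-u]$ contains at least $u/4$ possible scores $y$. By Stirling's bounds, each has probability at least $(2t)^{-1/2}e^{-tD(y/t,-\mu)}$. For these $y$ we have $|y-t\mu|\le4z\delta/J$, and so

$$tD(y/t,\mu)\le128Q(\delta/J)^2,\qquad 2a(z-y)\ge130Q(\delta/J)^2 .$$

The expected number of scores in the interval is therefore at least

$$\frac{u}{8\sqrt N}\,e^{K^2\delta^2J}\ge J^{-1/2}e^J\ge1 .$$

The scores are independent, so at least one falls in the interval with probability at least $1-e^{-1}$. This proves (13).

*The selected group.* Call $n$ *central* if $|n/2-\tau_k|\le\delta w$ for some $k$. At least $\delta N$ of the integers in $(N,2N]$ are central. Fix such an $n$ and its $k$.

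Let $t_0$ and $t_1$ be the numbers of observations with bit $0$ and bit $1$. By Chebyshev's inequality, both lie within $\sqrt N\le\delta w$ of $n/2$ with probability at least $1/2$. Condition on any sequence of bits with this property. The scores of different pools are then independent.

Let $S_j$ and $T_j$ be the largest scores in the two pools of group $j$, on $t_0$ and $t_1$ pairs respectively. A minimizing rule selects a group that maximizes $S_j+T_j$, and a feature of largest score in each of its pools.

If $i=|j-k|\ge1$, both $t_0$ and $t_1$ are at distance between $iw/2$ and $2iw$ from $\tau_j$. By (12) and Lemma 2(a),

$$S_j<z-\frac{Ki^2}{4096\gamma}\qquad\text{and}\qquad T_j<\frac{Ki^2}{8192\gamma},$$

except with probability at most $2e^{-K^2i^2/1024}+Ce^{4i-Ki^2/8192}$. For a sufficiently large absolute $K$, these probabilities sum to at most $1/2$ over $j\ne k$. Thus, with probability at least $1/2$,

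$$S_j+T_j<z-\frac K{8192\gamma}\qquad\text{for all }j\ne k .$$

For group $k$, both $t_0$ and $t_1$ lie within $2\delta w$ of $\tau_k$, so (13) and Lemma 2(b) apply. By independence, the three events hold together with probability at least $c$. Since $130\delta^2<1/8192$, group $k$ is then selected.

These events are determined by the data. On their intersection, Lemma 2(b) and (11) show that $L_n$ takes two values at least $\gamma/12$ apart, each with conditional probability at least $c$ given the data. Every estimate misses one of them by at least $\gamma/24$. Hence

$$P\{|L_n^*-L_n|\ge\gamma/24\}\ge c$$

for every central $n$. Since $\gamma=\sqrt{2J/N}\ge cd^{1/6}/\sqrt N$, averaging over $n$ proves the theorem. Q.E.D.

### Proof of Theorem 4.

(a) Let $\mathcal G$ consist of the features of one mixed pool tuned to $n$, with $\gamma^2=c_2d/n$. Choose $c_2\le1/4$ so small that (11) gives $R\le2^d$, and let $d_0\ge2/c_2$. A minimizing rule selects a feature of largest score. On the event of Lemma 2(b), $L_n$ takes two values at least $\gamma/6$ apart, each with conditional probability at least $c$. Hence $P\{|L_n^*-L_n|\ge\gamma/12\}\ge c$.

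(b) Put $\gamma^2=c_3d/N$. Let $\mathcal G$ consist of the features of independent mixed pools tuned to $\tau_j=N+j/\gamma^2$, for $1\le j\le\lceil\gamma^2N\rceil$. For small $c_3$ and large $d_0$, we have $\gamma\le1/2$, $\gamma^2N\ge2$ and, by (11), $|\mathcal G|\le2^d$.

At sample size $n$, let the rule select a feature of largest score in a pool whose $\tau_j$ is nearest to $n$. For every $N<n\le2N$, this pool satisfies $\gamma^2|n-\tau_j|\le1$. The argument of (a) therefore applies to each such $n$, and averaging over $n$ completes the proof. Q.E.D.
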